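# Average-Reward Reinforcement Learning with a Dominant Objective: The Minimax Sample Complexity of Bias Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many samples are needed to learn a nearly bias-optimal policy in an average-reward Markov decision process (MDP). A bias-optimal policy has two ordered objectives: it maximizes the long-run reward rate (the gain) and, subject to that, the transient reward (the bias). The optimal bias is discontinuous in the transition probabilities, and exact identification of such a policy is known to be impossible when actions are tied. We measure a policy by its two-dimensional (2D) error, which consists of its shortfall in gain and its largest shortfall in bias. First, we propose an algorithm for bias optimization with a margin of tolerance (BOMT). In any MDP with states $\mathcal S$, actions $\mathcal A$ and mixing time $\tau$, it finds a deterministic stationary policy with 2D error $\epsilon$ from $\tilde O(|\mathcal S||\mathcal A|\tau^3/\epsilon^2)$ samples, in polynomial time and without any gap or uniqueness assumption. Then, we show that this is optimal up to logarithmic factors. We also show that the next criterion in the Blackwell hierarchy cannot be learned from any finite sample, even with three states.

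**Index Terms.** Reinforcement learning, average reward, bias optimality, dominant objective, sample complexity.

## I. Introduction

Average-reward MDPs model systems that run without a planned end, such as queues and communication networks. Their usual criterion, the gain, ignores any finite amount of reward. The classical remedy is bias optimality [2]–[5], which selects the gain-optimal policy with the largest transient reward.

The sample complexity of the gain is well understood [7]–[10], but that of bias optimality has remained open. The obstacle is that bias optimality goes beyond the Bellman equation only when actions are tied, and no finite sample can confirm a tie. An algorithm that stops in finite time cannot identify a bias-optimal policy unless the Bellman-optimal policy is unique [14]. If approximation is allowed, the best bound that we can derive from earlier work is $\tilde O(|\mathcal S||\mathcal A|\tau^5/\epsilon^4)$.

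We approach the problem with an idea that Tekin and Turğay [1] developed for bandits with a dominant objective. They do not try to detect ties. They estimate the dominant objective up to a margin of tolerance, keep every arm within the margin, and optimize the other objective over these candidates. Here the gain plays the role of the dominant objective.

The margin alone gives $\tilde O(|\mathcal S||\mathcal A|\tau^5/\epsilon^2)$, because a policy can spend the margin again at each of $\tau$ consecutive steps. We construct a short list of policies, one of which either spends little from every initial state or earns enough extra bias to pay for what it spends. This gives $\tilde O(|\mathcal S||\mathcal A|\tau^3/\epsilon^2)$ (Theorem 1), which matches the lower bound (Theorem 2). Thus, ties are free up to logarithmic factors. We also prove that bias optimality is the last learnable level of the Blackwell hierarchy (Theorem 3).

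Section II reviews earlier work and Section III states the problem. BOMT is described in Section IV and analyzed in Section V. Section VI treats two possible extensions, Section VII compares methods on an example, and Section VIII concludes.

## II. Related Work

Table I summarizes the comparison with the three lines of work discussed below.

**Table I. Guarantees and samples per state-action pair.**

| Method | Guarantee | Samples | Ties allowed |
|---|---|---|---|
| Wang et al. [8] | Gain only | $\tilde O(\tau/\epsilon^2)$ | Yes |
| Boone and Tuynman [14] | Exact bias optimality | Instance dependent | No |
| Discounting, using [16] | Gain and bias | $\tilde O(\tau^5/\epsilon^4)$ | Yes |
| BOMT (this work) | Gain and bias | $\tilde O(\tau^3/\epsilon^2)$, optimal | Yes |

### A. Gain Optimality

With a generative model, the minimax sample complexity of the gain is $\tilde\Theta(|\mathcal S||\mathcal A|\tau/\epsilon^2)$ [7], [8], and $\tau$ can be replaced by the span of the optimal bias [9], [10]. Estimating the optimal Q-function has a cubic dependence on a related time parameter [11]. These results do not choose among tied actions. Our basic estimate, Lemma 1, adapts the variance argument of [17] and the leave-one-out argument of [18].

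### B. Bias Optimality

In a known MDP, a bias-optimal policy is found by solving a second average-reward problem over the actions that satisfy the Bellman equation [3], [4]. Learning versions of this scheme appear in [12], [15]. Exact identification is studied in [13], [14], and [14] also gives asymptotically consistent algorithms for every order of optimality. We know of no sample complexity bound for these methods in the presence of ties.

Discounting does yield such a bound. Every policy has discounted value $g^\pi/(1-\gamma)+h^\pi+O((1-\gamma)\tau^2)$, where $g^\pi$ is its gain and $h^\pi$ its bias. Hence, an $\epsilon$-optimal policy for $1-\gamma\asymp\epsilon/\tau^2$ loses $O(\epsilon)$ in both. The rate $\tilde O(\tau(1-\gamma)^{-2}\epsilon^{-2})$ of [16] then gives the third row of Table I.

### C. Learning with a Dominant Objective

Our candidate set and 2D error are modeled on the candidate set and 2D regret of [1]. A slack on action values is also used in lexicographic planning [19] and in [14]. What is new here is the control of accumulated slack in Lemmas 3–5.

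## III. Problem Description

### A. System Model

The sets $\mathcal S$ and $\mathcal A$ are finite, the reward $r:\mathcal S\times\mathcal A\to[0,1]$ is known, and the transition distributions $P_{sa}$ are unknown. A sample is an independent draw from $P_{sa}$, for a pair $(s,a)$ chosen by the learner.

Unless stated otherwise, a policy is a map $\pi:\mathcal S\to\mathcal A$, with transition matrix $P_\pi$. We write $f_\pi(s):=f(s,\pi(s))$, $\|x\|$ for the maximum norm, and $\mathrm{sp}(x):=\max x-\min x$. Inequalities and additions of scalars are entrywise.

**Assumption 1.** There is a known integer $\tau\ge1$ such that, for every policy $\pi$, any two rows of $P_\pi^\tau$ are within total variation distance $1/2$.

Up to a constant factor, this is the uniform mixing assumption of [7], [8]. It implies that $\mathrm{sp}(P_\pi^\tau x)\le\mathrm{sp}(x)/2$ and that $\pi$ has a unique stationary distribution $\mu_\pi$. Let $\mu_\pi f$ denote the mean of $f_\pi$ under $\mu_\pi$, and let

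$$\Sigma_\pi^jf:=\sum_{t=0}^{j-1}P_\pi^tf_\pi,\qquad H_\pi f:=\sum_{t=0}^\infty(P_\pi^tf_\pi-\mu_\pi f).$$

Since $H_\pi f$ has mean zero and $H_\pi f=\Sigma^j_\pi f-j\mu_\pi f+P^j_\pi H_\pi f$, we have

$$\|H_\pi f\|\le\mathrm{sp}(H_\pi f)\le\frac{\mathrm{sp}(\Sigma_\pi^{j\tau}f)}{1-2^{-j}},\qquad j\ge1. \tag{1}$$

In particular, $\mathrm{sp}(H_\pi f)\le2\tau\,\mathrm{sp}(f)$. The *gain* of $\pi$ is $g^\pi:=\mu_\pi r$, and its *bias* is $h^\pi:=H_\pi r$. Its expected reward over $T$ steps is $Tg^\pi+h^\pi+O(\tau2^{-T/\tau})$.

A *subproblem* $(f,\mathcal B)$ consists of a reward function $f$ and nonempty action sets $\mathcal B(s)$. Its optimality equation has a solution $(\rho,X)$ (Appendix D). This means that the *gaps*

$$d(s,a):=\rho+X(s)-f(s,a)-P_{sa}X,\qquad a\in\mathcal B(s),$$

have minimum zero at every state. Every policy $\pi$ of the subproblem then satisfies

$$\mu_\pi f=\rho-\mu_\pi d,\qquad H_\pi f=X-\mu_\pi X-H_\pi d. \tag{2}$$

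For $(r,\mathcal A)$, we have $\rho=g^*:=\max_\pi g^\pi$, and we denote the gaps by $\Delta$.

### B. Definitions of Bias Optimality and the 2D Error

**Definition 1.** A policy $\pi^*$ is *bias optimal* if $g^{\pi^*}=g^*$ and $h^{\pi^*}\ge h^\pi$ for every $\pi$ with $g^\pi=g^*$. Its bias is denoted by $h^*$.

**Remark 1.** Let $(g^*,X)$ solve $(r,\mathcal A)$. A gain-optimal $\pi$ has $\Delta_\pi=0$ on the support of $\mu_\pi$. Thus $H_\pi\Delta\ge0$, and (2) gives $h^\pi\le X-\mu_\pi X$. Switching to zero-gap actions outside the support preserves $\mu_\pi$ and gives equality. Therefore, a policy that minimizes $\mu_\pi X$ subject to $\Delta_\pi=0$ is bias optimal. We fix such a $\pi^*$. Note that $h^*-X$ is constant.

**Definition 2.** The *2D error* of $\pi$ is the pair $\big(g^*-g^\pi,\ \max_s[h^*(s)-h^\pi(s)]\big)$. It is at most $\epsilon$ if both entries are.

Like the second regret in [1], the second entry may be negative. A two-sided requirement cannot be met, because $h^*$ is discontinuous, as the next example shows.

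### C. An Example

Ties in the gain arise in applications such as admission control [6]. We use a smaller example with rewards in $[-1,1]$. Rescaling them to $[0,1]$ halves all errors.

There are three states $o,x,y$, and $\beta\in(0,1/2]$ is known.

- At $o$, the action *idle* earns $0$ and stays at $o$. The action *work* earns $\beta-1/2$ and moves to $x$.
- State $x$ earns $1-\beta$. It moves to $y$ with unknown probability $p$, and otherwise to $o$.
- State $y$ earns $-1$ and moves to $o$.

Assumption 1 holds with $\tau=4$ for $p$ near $1/2$. A work cycle earns $1/2-p$ in expectation. For $p>1/2$, only idling is gain optimal, and $h^*(o)=0$.

For $p=1/2$, all gains are zero. Working with probability $w$ gives the stationary distribution $(1-3\phi/2,\phi,\phi/2)$, where $\phi:=w/(1+3w/2)\le2/5$, and the bias

$$(0,\ 1/2-\beta,\ -1)+\phi\beta. \tag{3}$$

Hence, working is bias optimal, and $h^*(o)=2\beta/5$.

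## IV. The Learning Algorithm

BOMT takes a margin of tolerance $v\in(0,1/2]$ and a batch size $n$. A *batch* contains $n$ samples for every pair $(s,a)$ and defines an empirical model $\hat P$. The subroutine SOLVE$(f,\mathcal B)$ uses one batch to compute the solution of

$$\hat V(s)=\max_{a\in\mathcal B(s)}\{f(s,a)+(1-1/n)\hat P_{sa}\hat V\}.$$

It returns $\hat\rho:=\min\hat V/n$, $\hat X:=\hat V-\min\hat V$, the gaps $\hat d\ge0$ of this equation, and a policy $\hat\pi$ with $\hat d_{\hat\pi}=0$. We write SOLVE$(f,\pi)$ when $\mathcal B(s)=\{\pi(s)\}$.

BOMT first calls SOLVE$(r,\mathcal A)$. Let $\hat h$, $\hat\Delta$ and $\pi_{\rm root}$ be the resulting $\hat X$, $\hat d$ and $\hat\pi$. The candidate actions, their costs and the non-dominant reward are

$$\hat{\mathcal A}(s):=\{a:\hat\Delta(s,a)\le v\},\qquad c:=\frac{\hat\Delta}{v},\qquad u:=-\frac{\hat h}{6\tau v}. \tag{4}$$

A *candidate policy* uses only candidate actions. The cost $c\in[0,1]$ of such an action is the fraction of the margin that it spends. The remaining parameters are

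$$m:=\lceil\log_2(\tau/v)\rceil+8,\quad K:=\lceil\log_m(\tau/v)\rceil,\quad\omega:=40m^3,\quad W:=\omega\tau,\quad\Gamma:=30\omega m^2.$$

Thus, $m\ge9$ and $1\le K\le m$.

> **Algorithm 1: BOMT**
>
> 1. Call SOLVE$(r,\mathcal A)$ and form (4). Create a root node of height $K$ with policy $\pi_{\rm root}$.
> 2. For $k=K-1,\dots,0$, expand every node of height $k+1$. To expand a node with policy $b$, set $R_1=\emptyset$, and for $i=1,\dots,m$:
>    - Set $\lambda_i=m^k(1+i/m)$, $f_i=u-\lambda_ic$ and $M_i=2^{m-i}\Gamma m^k$.
>    - Set $\mathcal B_i(s)=\{b(s)\}$ for $s\in R_i$, and $\mathcal B_i(s)=\hat{\mathcal A}(s)$ otherwise.
>    - Get $\hat\rho_i,\hat X_i,\pi_i$ from SOLVE$(f_i,\mathcal B_i)$. Create child $i$, of height $k$, with policy $\pi_i$.
>    - Get $\hat\rho_i',\hat X_i'$ from SOLVE$(f_i,b)$.
>    - Set $\hat q_i=\hat X_i-\hat X_i'-\min(\hat X_i-\hat X_i')+W(\hat\rho_i-\hat\rho_i')$.
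>    - Set $R_{i+1}=R_i\cup\{s:\hat q_i(s)>2M_i\}$.
> 3. For each leaf policy $\pi$, get $\hat X$ from SOLVE$(r,\pi)$ and then $\hat\rho$ from SOLVE$(\hat X,\pi)$. Set $\hat h^\pi=\hat X-\hat\rho$.
> 4. Return a leaf policy that maximizes $\min_s[\hat h^\pi(s)-\hat h(s)]$.

Remark 1 suggests maximizing $\mu_\pi u$ over candidate policies. The maximizer, however, may incur cost $\tau$ in $\tau$ steps, whereas $\pi^*$ incurs at most $1$. A price $\lambda$ on the cost controls only its long-run average, and the bias must be accurate from every initial state.

BOMT therefore lowers the price in stages. At each stage, it *freezes* the states in $R_i$ to the parent's action, which limits how much the cost can grow. Freezing may exclude actions of $\pi^*$. But a state is frozen only if an earlier sibling improves greatly on the parent there. If $\pi^*$ visits such states often, then that sibling earns enough of $u$ to pay for its higher cost.

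**Remark 2.** Step 1 uses one batch. Step 2 uses one fresh batch for each $(k,i)$, shared by all calls with these indices. Step 3 uses two fresh batches, one for each kind of call. So there are $Km+3$ batches, and the input of every call is independent of its batch. There are at most $7m^K\le7m\tau/v$ calls, and each is a linear program.

## V. Sample Complexity Analysis

We first bound the error of one call.

**Lemma 1.** *Let $\delta'\in(0,1)$, $\iota:=\log(4|\mathcal S||\mathcal A|n^2/\delta')$ and $n\ge C_0\tau^3\iota/v^2$, where $C_0$ is a large absolute constant. Fix a subproblem with solution $(\rho,X)$ and gaps $d$, and let $\kappa:=v\,\mathrm{sp}(f)$, with the span taken over allowed pairs. With probability at least $1-\delta'$,*

$$|\hat\rho-\rho|\le\kappa/\tau,\qquad\mathrm{sp}(\hat X-X)\le\kappa,\qquad\|\Sigma_\pi^j(\hat d-d)\|\le\kappa$$

*for all policies $\pi$ of the subproblem and all $1\le j\le\tau$.*

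*Proof.* See Appendix A. ∎

Take $\delta'=\delta/(7m^K)$, and let $\mathcal E$ be the event that all calls satisfy these bounds. By Remark 2, $\Pr(\mathcal E)\ge1-\delta$. Lemmas 2–5 are statements on $\mathcal E$.

Let $Z_\pi:=H_\pi c-\min H_\pi c$. The next lemma describes what the margin of tolerance provides.

**Lemma 2.** *The policy $\pi^*$ is a candidate, $\Sigma^\tau_{\pi^*}c\le1$, and $\mathrm{sp}(u)\le1/(2v)$. Every candidate policy $\pi$ satisfies $g^\pi\ge g^*-2v$ and*

$$h^\pi-h^*\ge v\big[6\tau(\mu_\pi u-\mu_{\pi^*}u)-\|Z_\pi\|-5\big].$$

*Proof.* Lemma 1 with $j=1$ gives $|\hat\Delta-\Delta|\le v$. So $\pi^*$ is a candidate, and all candidate actions have $\Delta\le2v$. The gain bound follows from (2). Lemma 1 with $j=\tau$ and $\Delta_{\pi^*}=0$ gives $\Sigma^\tau_{\pi^*}c\le1$. The bound on $u$ follows from $\mathrm{sp}(\hat h)\le2\tau+v\le3\tau$.

By (2) and $\mu_{\pi^*}h^*=0$,

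$$h^\pi-h^*=(\mu_{\pi^*}-\mu_\pi)h^*-vH_\pi c+H_\pi(\hat\Delta-\Delta).$$

Replacing $h^*$ by $\hat h$ changes the first term by at most $v$. By (1) and Lemma 1, the other two terms have norms at most $v\|Z_\pi\|$ and $4v$. ∎

Next, consider the expansion of a node of height $k+1$ with policy $b$. Let $(\rho_i,X_i)$ solve $(f_i,\mathcal B_i)$, with gaps $d_i$. Define

$$Y_i:=X_i-H_bf_i,\qquad\eta_i:=\rho_i-\mu_bf_i\ge0,\qquad q_i:=Y_i+W\eta_i,$$

where the additive constant in $X_i$ is chosen so that $\min Y_i=0$.

Both calls for child $i$ have $\kappa\le1/2+v\lambda_i\le\lambda_i$. Therefore, $\|\hat q_i-q_i\|\le2\lambda_i+2\omega\lambda_i\le M_i$, and so

$$q_i>M_i\ \text{ on }R_{i+1}\setminus R_i,\qquad q_i\le3M_i\ \text{ outside }R_{i+1}. \tag{5}$$

Since $\pi_i$ has zero empirical gaps, Lemma 1 also gives

$$\Sigma^\tau_{\pi_i}d_i\le\lambda_i. \tag{6}$$

For $a\in\mathcal B_i(s)$, the advantage of $a$ over $b$ is

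$$\begin{aligned}A_i(s,a)&:=f_i(s,a)-\mu_bf_i+P_{sa}H_bf_i-H_bf_i(s)\\&=\eta_i+Y_i(s)-P_{sa}Y_i-d_i(s,a).\end{aligned} \tag{7}$$

It vanishes at $a=b(s)$. Together with $c\ge0$, this gives

$$P_bY_i\le Y_i+\eta_i,\qquad P_bZ_b\le Z_b+\mu_bc. \tag{8}$$

The *return set* of the node is

$$G:=\{s:Z_b(s)\le W\mu_bc\ \text{ and }\ Y_i(s)\le W\eta_i\text{ for all }i\}.$$

Although $G$ is defined through $b$, every policy reaches it quickly.

**Lemma 3.** *Run any policy $\pi$ from any state, and let $\sigma$ be the first time $t\ge2W$ with $s_t\in G$. Then $\mathrm E\lceil\sigma/\tau\rceil\le2\omega+3$. Consequently, if $f\ge0$ and $\Sigma_\pi^\tau f\le\kappa$, then $\mathrm E\sum_{t<\sigma}f_\pi(s_t)\le(2\omega+3)\kappa$.*

*Proof.* Put $Y_0:=Z_b$, $\eta_0:=\mu_bc$ and $l:=m+1$. Run $b$ for $m\tau$ steps from a minimizer of $Y_i$. By (8) and Markov's inequality, the final state has $Y_i>4lm\tau\eta_i$ with probability at most $1/(4l)$. From any other initial state, this probability is at most $1/(4l)+2^{-m}\le1/(2l)$. A union bound yields a state $z$ with $Y_i(z)\le4lm\tau\eta_i$ for all $i=0,\dots,m$.

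Now run $b$ from $z$. For $t\le\tau$, the process $Y_i(s_t)+(\tau-t)\eta_i$ is a nonnegative supermartingale. Since $W\ge8l(4lm+1)\tau$, it exceeds $W\eta_i$ with probability at most $1/(8l)$. Hence, $b$ stays in $G$ through time $\tau$ with probability at least $7/8$.

Consider the policy that equals $b$ on $G$ and $\pi$ elsewhere. From $z$, it is in $G$ at time $\tau$ with probability at least $7/8$. By Assumption 1, this probability is at least $3/8$ from every state. The policy agrees with $\pi$ until $G$ is reached, so $\pi$ reaches $G$ within $\tau$ steps with probability at least $3/8$. This gives $\mathrm E\lceil\sigma/\tau\rceil\le2\omega+8/3$. The last claim follows by conditioning at the start of each block of $\tau$ steps. ∎

We label a leaf by the indices $(i_{K-1},\dots,i_0)$ of the children on its path. The following lemma bounds its accumulated cost.

**Lemma 4.** *The policy $\pi$ of the leaf $(i_{K-1},\dots,i_0)$ satisfies $\|Z_\pi\|\le50m^2\Gamma\sum_{k<K}2^{m-i_k}$.*

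*Proof.* See Appendix B. ∎

The main step is to show that some leaf pays for this cost.

**Lemma 5.** *Some leaf policy $\pi$ satisfies $\tau(\mu_\pi u-\mu_{\pi^*}u)\ge\|Z_\pi\|-100m^3\Gamma-4$.*

*Proof.* See Appendix C. ∎

We can now bound the sample complexity of BOMT.

**Theorem 1.** *Let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $L:=\log_2(2\tau/\epsilon)$. Run BOMT with $v=\epsilon/(C_1L^8)$, where $C_1$ is a large absolute constant, and with the smallest $n$ allowed by Lemma 1 for $\delta'=\delta/(7m^K)$. Under Assumption 1, its output has 2D error at most $\epsilon$ with probability at least $1-\delta$. The number of samples is*

$$O\left(\frac{|\mathcal S||\mathcal A|\tau^3}{\epsilon^2}\,L^{18}\log\frac{2|\mathcal S||\mathcal A|\tau}{\epsilon\delta}\right).$$

*Proof.* Assume $\mathcal E$. Every leaf policy is a candidate, so its gain is at least $g^*-2v$. By Lemmas 2 and 5, some leaf has $h^\pi\ge h^*-(600m^3\Gamma+29)v$.

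In Step 3, the first call gives $\|\hat X-\mu_\pi\hat X-h^\pi\|\le v$ and $\mathrm{sp}(\hat X)\le3\tau$. The second call gives $|\hat\rho-\mu_\pi\hat X|\le3v$. Thus, $\|\hat h^\pi-h^\pi\|\le4v$ for every leaf.

Since $\mathrm{sp}(\hat h-h^*)\le v$, Step 4 loses at most $9v$ against the best leaf. The bias error is therefore at most $(600m^3\Gamma+38)v\le10^6m^8v$. As $m\le(18+\log_2C_1)L$, this is at most $\epsilon$ for large $C_1$. Finally, BOMT draws $(Km+3)|\mathcal S||\mathcal A|n$ samples. ∎

The next theorem shows that the polynomial factors cannot be improved. Its proof adapts the standard construction for discounted MDPs [17].

**Theorem 2.** *Let $|\mathcal S|,|\mathcal A|\ge2$, $\tau\ge4$ and $\epsilon\le\tau/32$. Suppose that a learner returns a possibly randomized stationary policy with 2D error at most $\epsilon$, with probability at least $3/4$, in every MDP that satisfies Assumption 1. Then, in one such MDP, its expected number of samples is at least*

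$$\frac{(|\mathcal S|-1)(|\mathcal A|-1)\tau^3}{4096\,\epsilon^2}.$$

*Proof.* Let $p:=2/\tau$ and $\zeta:=8\epsilon/\tau\le1/4$. One state is absorbing, with reward $0$. At every other state, each action earns $1$ and either stays or moves to the absorbing state. In the base model, the probability of moving is $p(1-\zeta)$ for action $1$ and $p$ for all other actions. For each nonabsorbing $s$ and each $a\ne1$, the model $(s,a)$ lowers this probability to $p(1-2\zeta)$ at that pair only.

All these probabilities are at least $1/\tau$, so Assumption 1 holds. All gains are zero, and $h^\pi(s)$ is the reciprocal of the probability of leaving $s$.

Let $F$ be the event that the output plays action $1$ at $s$ with probability at least $3/4$. In the base model, the bias error on $F^c$ exceeds $\zeta/(4p)=\epsilon$. In the model $(s,a)$, the bias error on $F$ is at least $3\epsilon$. So $F$ has probability at least $3/4$ in the first model and at most $1/4$ in the second.

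One sample from $(s,a)$ has relative entropy at most $16p\zeta^2=2048\epsilon^2/\tau^3$ between these models. By Appendix D, the pair is sampled at least $\tau^3/(4096\epsilon^2)$ times in expectation in the base model. Summing over the pairs completes the proof. ∎

**Remark 3.** A leaf with $i_0=1$ has no frozen states, and its policy can be computed with two calls. By (6), it has $\mu_\pi u\ge\mu_{\pi^*}u-4/\tau$. Since $\|Z_\pi\|\le2\tau$, its bias error is at most $(2\tau+29)v$. This is the $\tilde O(|\mathcal S||\mathcal A|\tau^5/\epsilon^2)$ guarantee of the margin alone. It avoids the large constants and logarithmic factors of Theorem 1, which we have not optimized.

## VI. Extensions

### A. Higher Orders of Optimality

The next criterion in the Blackwell hierarchy maximizes $h_2^\pi:=-H_\pi h^\pi$ among bias-optimal policies [5]. Let $h_2^*$ denote the optimal value. One might hope to handle it with a second margin, but this is impossible.

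**Theorem 3.** *There is a family of three-state MDPs with $\tau=4$ for which no learner that stops almost surely can guarantee, with probability at least $3/4$, a possibly randomized stationary policy with $h^\pi\ge h^*-1/20$ and $h_2^\pi\ge h_2^*-1/20$.*

*Proof.* Take the example of Section III-C with $\beta=1/2$. Before rescaling, the tolerance is $1/10$. At $p=1/2$, (3) shows that success requires $\phi\in[1/5,2/5]$.

The vector $x=(0,\ 3\phi/4-1/2,\ \phi/2-1)$ solves $x=h^\pi+P_\pi x$. Hence, $h_2^\pi(o)=\mu_\pi x=-\phi(1-\phi)\le-4/25$ for these policies. By uniform continuity in $(w,p)$, all of them have $h_2^\pi(o)<-1/10$ when $p$ is close to $1/2$. For $p>1/2$, we have $h_2^*(o)=0$, so they all fail.

At $p=1/2$, there is an $N$ such that the learner returns one of these policies within $N$ samples with probability at least $0.7$. The probability of this event is continuous in $p$. So the learner fails with probability above $1/2$ for some $p>1/2$. ∎

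### B. Learning Without a Mixing Bound

For the gain, a bound on $\mathrm{sp}(h^*)$ can replace Assumption 1 [9]. For the bias, it cannot.

To see this, let a state $o$ have two actions, each of which stays at $o$ with probability $1-\eta$. Otherwise, one action leads directly to an absorbing state, and the other leads there through a state with reward $1$. All other rewards are zero. Every bias lies in $[0,1]$, and $h^\pi(o)$ is the probability of playing the better action.

With $N$ samples and $\eta=1/(4N)$, the learner sees no departure from $o$ with probability at least $3/4$. For one of the two labelings of the actions, its bias error is then at least $1/2$ with probability at least $3/8$.

## VII. Illustrative Results

We compare three methods analytically on the example of Section III-C, with $p=1/2$, $\beta\le1/4$ and $\epsilon=\beta/5$. Idling has bias error $2\epsilon$. Let $\hat p$ be the estimate of $p$ from $n$ samples.

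**Plug-in.** The bias-optimal policy of the empirical model idles whenever $\hat p>1/2$. Its failure probability tends to $1/2$ as $n\to\infty$.

**Discounted plug-in.** With discount factor $\gamma$, a work cycle has empirical value

$$\beta(1-\gamma)-\tfrac12(1-\gamma)^2-\gamma^2(\hat p-\tfrac12).$$

This is negative for every $\gamma$ once $\hat p>1/2+2\beta^2$. That event has probability close to $1/2$ when $1\ll n\ll\beta^{-4}$. So this method needs on the order of $\epsilon^{-4}$ samples, however $\gamma$ is tuned.

**BOMT.** On $\mathcal E$, both actions remain candidates whatever the sign of $\hat p-1/2$, and $\tilde O(\epsilon^{-2})$ samples suffice.

## VIII. Conclusion

We showed that the minimax sample complexity of bias optimality in uniformly mixing MDPs is $\tilde\Theta(|\mathcal S||\mathcal A|\tau^3/\epsilon^2)$. A margin of tolerance removes the need to detect ties, and a search over prices and frozen states keeps its accumulated cost under control. The next order of optimality cannot be learned, and the mixing time cannot be replaced by the span of the bias. The optimal rates for unequal tolerances in the two objectives, and for unknown $\tau$, remain open.

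## Appendix A: Proof of Lemma 1

The claim is trivial for constant $f$ and invariant under positive affine maps of $f$. So assume that $f\in[0,1]$ and $\kappa=v$. Put $D:=\|\hat X\|$ and $\xi(s,a):=(1-1/n)\hat P_{sa}\hat X-P_{sa}\hat X$. Then

$$\hat d(s,a)=\hat\rho+\hat X(s)-f(s,a)-\xi(s,a)-P_{sa}\hat X. \tag{9}$$

Thus, $(\hat\rho,\hat X)$ solves the subproblem with reward $f+\xi$ in the true MDP.

*Concentration.* Let $V^{s,z}$ solve the empirical equation at all states other than $s$, with the value at $s$ fixed to $z$. It is independent of the samples at $s$ and is 1-Lipschitz in $z$. Moreover, $\hat V=V^{s,\hat V(s)}$ and $\hat V(s)\in[0,n]$.

Apply Bernstein's inequality to $V^{s,z}$ for all $(s,a)$ and all $z\in\{0,1/n,\dots,n\}$, and round $\hat V(s)$ to this grid. With probability at least $1-\delta'$, for all allowed pairs,

$$|\xi(s,a)|\le\sqrt{\frac{2\iota\,\mathrm{Var}_{P_{sa}}(\hat X)}{n}}+\frac{3\iota(D+1)}{n}. \tag{10}$$

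For large $C_0$, this gives $\|\xi\|\le(D+1)/(16\tau)$. Applying (1) and (2) to $\hat\pi$ and $f+\xi$, we get $D\le2\tau(1+2\|\xi\|)\le2\tau+(D+1)/4$. Hence, $D\le3\tau$ and $\|\xi\|\le1/4$.

*Variance.* Let $F:=D-\hat X\in[0,D]$. Since $\hat\rho\le1$, (9) gives $P_{sa}F\ge F(s)-2$. Therefore, $(P_{sa}F)^2\ge F(s)^2-4D$, and

$$\mathrm{Var}_{P_{sa}}(\hat X)\le P_{sa}F^2-F(s)^2+4D.$$

Over $\tau$ steps of any policy, the variances have expected sum at most $D^2+4D\tau\le21\tau^2$. By (10) and the Cauchy–Schwarz inequality, for large $C_0$,

$$\Sigma_\pi^\tau|\xi|\le\sqrt{42\iota\tau^3/n}+12\iota\tau^2/n\le\kappa_0:=v/20.$$

*Stability.* Let $e:=\hat X-X$. By (9),

$$(\hat d-d)_\pi=\hat\rho-\rho+e-P_\pi e-\xi_\pi. \tag{11}$$

The left side is nonpositive for $\hat\pi$. It is nonnegative for a policy $\pi^\circ$ with $d_{\pi^\circ}=0$. Averaging under the two stationary distributions gives $|\hat\rho-\rho|\le\kappa_0/\tau$.

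Suppose that $\mathrm{sp}(e)>0$, and let $U:=\{s:e(s)>(\max e+\min e)/2\}$. Run $\hat\pi$ from a maximizer of $e$ until it leaves $U$ or $\tau$ steps have passed. By (11), the expected decrease of $e$ is at most $2\kappa_0$. So it leaves $U$ with probability at most $4\kappa_0/\mathrm{sp}(e)$. The same bound holds for the probability that $\pi^\circ$, started at a minimizer of $e$, enters $U$ within $\tau$ steps.

Apply Assumption 1 to the policy that equals $\hat\pi$ on $U$ and $\pi^\circ$ elsewhere. This gives $1-8\kappa_0/\mathrm{sp}(e)\le1/2$, so $\mathrm{sp}(e)\le16\kappa_0$. Finally, summing (11) over $j\le\tau$ steps gives $\|\Sigma_\pi^j(\hat d-d)\|\le18\kappa_0\le v$. ∎

## Appendix B: Proof of Lemma 4

Consider child $i$ of a node of height $k+1$ with policy $b$. Put $\pi:=\pi_i$, $\theta:=m^{k-1}$ and $x_i:=M_i/\theta=2^{m-i}m\Gamma$. We claim that

$$W\mu_\pi c\le W\mu_bc+7x_i,\qquad\|Z_\pi\|\le\frac{\|Z_b\|+3W\mu_bc+25x_i}{1-2^{-2\omega}}. \tag{12}$$

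For $i=1$, this follows from $c\le1$, $\|Z_\pi\|\le2\tau$ and $x_1\ge W$. If $R_i=\mathcal S$, then $\pi=b$ and the claim is trivial.

So let $i\ge2$ and $R_i\ne\mathcal S$. Then (5) gives $W\eta_{i-1}\le3M_{i-1}=6M_i$. With $Y':=\min(Y_{i-1},6M_i)$, we have

$$A_{i-1}(s,a)\le6M_i/W+Y'(s)-P_{sa}Y',\qquad a\in\mathcal B_i(s).$$

If $Y_{i-1}(s)\le6M_i$, this follows from (7), since $\mathcal B_i(s)\subseteq\mathcal B_{i-1}(s)$ and $Y'\le Y_{i-1}$. Otherwise, $s\in R_i$ by (5). In that case, $a=b(s)$, the left side is zero, and $Y'(s)=\max Y'$.

Since $f_{i-1}-f_i=\theta c$, subtracting (7) for $A_i$ gives

$$\theta(c_\pi-\mu_bc+P_\pi Z_b-Z_b)\le\frac{6M_i}{W}-\eta_i+(I-P_\pi)(Y'-Y_i)+(d_i)_\pi. \tag{13}$$

By (6), $\mu_\pi d_i\le\lambda_i/\tau\le M_i/W$. Averaging (13) under $\mu_\pi$ proves the first part of (12).

For the second part, sum (13) along $\pi$ up to the time $\sigma$ of Lemma 3. We have $\mathrm E\sigma\le3W$ and $Y_i(s_\sigma)\le W\eta_i\le\sigma\eta_i$. The gaps contribute at most $(2\omega+3)\lambda_i\le M_i$. Therefore,

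$$\theta\,\mathrm E\sum_{t<\sigma}c_\pi(s_t)\le\theta(\|Z_b\|+3W\mu_bc)+18M_i+6M_i+M_i.$$

Since $c\ge0$ and $\sigma\ge2W$, the right side also bounds $\theta\,\Sigma_\pi^{2W}c$. Then (1) with $j=2\omega$ proves (12).

Finally, let $x:=\sum_kx_{i_k}$. The root policy has zero cost, so $W\mu_bc\le7x$ at every node of the path. Iterating (12) shows that the leaf has $\|Z_\pi\|\le46Kx(1-2^{-2\omega})^{-K}\le50mx$. ∎

## Appendix C: Proof of Lemma 5

Fix the tree, and let $s_0,s_1,\dots$ be a stationary trajectory of $\pi^*$ in the true MDP. This trajectory is used only in the analysis. We choose a path from the root downward, and we mark time intervals on the trajectory as we go.

*Choice of the path.* Put $\chi_t^K:=0$ for all $t$. Suppose that the node of height $k+1$ and the indicators $\chi^{k+1}_t$ have been chosen. Let $R_1\subseteq\dots\subseteq R_m$ be the frozen sets of its children, and let $G$ be its return set.

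A *$k$-epoch* starts at any time $\alpha$ at which no $k$-epoch is running and either $s_\alpha\in R_m$ or $\chi_\alpha^{k+1}=1$. It covers $[\alpha,\sigma)$, where $\sigma$ is the first time $t\ge\alpha+2W$ with $s_t\in G$. A new epoch may start at $\sigma$.

Let $\chi_t^k$ indicate that $t$ lies in a $k$-epoch. It is determined by $s_0,\dots,s_t$. We have $\chi_t^k\ge\chi_t^{k+1}$, and $\chi_t^k=1$ whenever $s_t\in R_m$.

Write $\mathrm{av}(y):=\lim_{T\to\infty}T^{-1}\mathrm E\sum_{t<T}y_t$. All such limits below exist, because the state and the ages of the running epochs, capped at $2W$, form a finite Markov chain.

Let $n_k$ be the long-run rate at which $k$-epochs start. For $i<m$, let $n_{k,i}$ be the rate at which they start in $R_{i+1}\setminus R_i$. Let $i'$ maximize $n_{k,i}$, and put $p_k:=\tau m^kn_{k,i'}$. We choose

$$i_k:=\begin{cases}i'&\text{if }p_k\ge100m^2,\\ m&\text{otherwise.}\end{cases}$$

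*Number of epochs.* Starts of $k$-epochs are at least $2W$ steps apart. By Lemma 3, a $(k+1)$-epoch has expected length at most $3W$, so it contains at most $3$ such starts in expectation. Hence, $n_k\le\sum_{i<m}n_{k,i}+3n_{k+1}$, where $n_K=0$. Multiply by $\tau m^k$, sum over $k$, and use $3/m\le1/3$ to get

$$\sum_{k<K}\tau m^kn_k\le\frac{3m}{2}\sum_{k<K}p_k. \tag{14}$$

*Comparison with $\pi^*$.* Let $\lambda^{(k)}$, $(\rho^{(k)},X^{(k)})$ and $\pi^{(k)}$ be the price, exact solution and policy of the chosen node of height $k$. For the root, which has no frozen states, set $\lambda^{(K)}:=m^K$, $\rho^{(K)}:=\max u$ and $X^{(K)}:=0$. With $f^{(k)}:=u-\lambda^{(k)}c$, we have

$$\rho^{(k)}-\mu_{\pi^{(k)}}f^{(k)}\le\lambda^{(k)}/\tau,\qquad\mathrm{sp}\big(X^{(k)}-H_{\pi^{(k)}}f^{(k)}\big)\le2\lambda^{(k)}. \tag{15}$$

For $k<K$, this follows from (1), (2) and (6). For the root, it holds because $\pi_{\rm root}$ has zero cost and $\mathrm{sp}(u)\le m^K/\tau$. Define

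$$z_t^k:=\rho^{(k)}+X^{(k)}(s_t)-X^{(k)}(s_{t+1})-f^{(k)}_{\pi^*}(s_t).$$

If $s_t$ is not frozen at the chosen node of height $k$, then $\mathrm E[z_t^k\mid s_0,\dots,s_t]\ge0$. For $k<K$, this conditional mean is the gap of the candidate action $\pi^*(s_t)$. For the root, the claim is immediate.

Let $k_t$ be the least $k$ with $\chi_t^k=0$. Then $s_t$ is not frozen at height $k_t$. Since $z_t^0=z_t^{k_t}+\sum_{k<K}\chi_t^k(z_t^k-z_t^{k+1})$, we obtain

$$\mathrm{av}(z^0)\ge\sum_{k<K}\mathrm{av}\big(\chi^k(z^k-z^{k+1})\big). \tag{16}$$

*Contribution of one epoch.* Fix $k$. Write $i:=i_k$ and $b:=\pi^{(k+1)}$, and use the superscript $+$ for height $k+1$. Then $\lambda_i\le\lambda^+\le2m^{k+1}$. Let $e:=X^+-H_bf^+$. From $f_i=f^++(\lambda^+-\lambda_i)c$, we get

$$\begin{aligned}z_t^k-z_t^{k+1}={}&\big[\eta_i+Y_i(s_t)-Y_i(s_{t+1})\big]\\&+(\lambda^+-\lambda_i)\big[\mu_bc+Z_b(s_t)-Z_b(s_{t+1})\big]\\&-\big[(\lambda^+-\lambda_i)c_{\pi^*}(s_t)+\rho^+-\mu_bf^++e(s_t)-e(s_{t+1})\big].\end{aligned}$$

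Sum this over a $k$-epoch $[\alpha,\sigma)$. Because $\sigma-\alpha\ge2W$ and $s_\sigma\in G$, the first bracket sums to at least $q_i(s_\alpha)$, and the second to at least zero. By (15) and Lemmas 2 and 3, the sum of the third bracket has conditional expectation at most

$$\lambda^+\big(2(2\omega+3)+2\big)\le10\omega m^{k+1}.$$

*Total.* We have $q_i\ge0$ everywhere, and $q_i>M_i$ on $R_{i+1}\setminus R_i$ by (5). An epoch that is unfinished at time $T$ has bounded expected remaining length, so it does not affect the limits. Hence, (14), (16) and $\Gamma=30\omega m^2$ give

$$\tau\,\mathrm{av}(z^0)\ge\Gamma\sum_{k<K}\Big(2^{m-i_k}p_k\,\mathbf 1\{i_k<m\}-\frac{p_k}{2}\Big).$$

Let $\pi:=\pi^{(0)}$, and subtract the bound of Lemma 4. If $p_k\ge100m^2$, the $k$th term becomes $2^{m-i_k}(p_k-50m^2)-p_k/2\ge0$. Otherwise, it becomes $-p_k/2-50m^2\ge-100m^2$. Since $K\le m$,

$$\tau\,\mathrm{av}(z^0)\ge\|Z_\pi\|-100m^3\Gamma.$$

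Finally, $\mathrm{av}(z^0)=\rho^{(0)}-\mu_{\pi^*}u+\lambda^{(0)}\mu_{\pi^*}c$. By (15), $\mu_{\pi^*}c\le1/\tau$ and $\lambda^{(0)}\le2$, this is at most $\mu_\pi u-\mu_{\pi^*}u+4/\tau$. ∎

## Appendix D: Standard Results

*Optimality equation* [5, Section 8.4]. If every policy of a finite MDP has a single recurrent class, then there are a scalar $\rho$ and a vector $X$ with $\rho+X(s)=\max_a\{f(s,a)+P_{sa}X\}$ for all $s$.

*Bernstein's inequality.* Let $\hat P$ be the empirical distribution of $n$ independent draws from $P$, and let $x$ be fixed. With probability at least $1-2e^{-\iota}$,

$$|(\hat P-P)x|\le\sqrt{2\iota\,\mathrm{Var}_P(x)/n}+\iota\,\mathrm{sp}(x)/n.$$

*Change of measure* [20, Lemma 1]. Suppose that the models $P$ and $P'$ differ only at $(s,a)$, and that the learner stops almost surely after $N_{sa}$ samples of that pair. For every event $F$ determined when it stops,

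$$\mathrm E_P[N_{sa}]\,\mathrm{KL}(P_{sa}\|P'_{sa})\ge\mathrm{kl}\big({\Pr}_P(F),{\Pr}_{P'}(F)\big).$$

Here $\mathrm{kl}$ is the binary relative entropy. It satisfies $\mathrm{kl}(3/4,1/4)>1/2$ and $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$.

## References

[1] C. Tekin and E. Turğay, "Multi-objective contextual multi-armed bandit with a dominant objective," *IEEE Trans. Signal Process.*, 2018. arXiv:1708.05655.

[2] D. Blackwell, "Discrete dynamic programming," *Ann. Math. Statist.*, 1962.

[3] A. F. Veinott, "On finding optimal policies in discrete dynamic programming with no discounting," *Ann. Math. Statist.*, 1966.

[4] E. V. Denardo, "Computing a bias-optimal policy in a discrete-time Markov decision problem," *Oper. Res.*, 1970.

[5] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.

[6] M. Haviv and M. L. Puterman, "Bias optimality in controlled queueing systems," *J. Appl. Probab.*, 1998.

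[7] Y. Jin and A. Sidford, "Towards tight bounds on the sample complexity of average-reward MDPs," *ICML*, 2021.

[8] S. Wang, J. Blanchet, and P. Glynn, "Optimal sample complexity for average reward Markov decision processes," *ICLR*, 2024.

[9] M. Zurek and Y. Chen, "Span-based optimal sample complexity for weakly communicating and general average reward MDPs," *NeurIPS*, 2024.

[10] M. Zurek and Y. Chen, "Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL," arXiv:2611.19566.

[11] "Minimax-optimal average-reward RL via $\lambda$-targeted Q-learning," arXiv:2612.46828.

[12] S. Mahadevan, "An average-reward reinforcement learning algorithm for computing bias-optimal policies," *AAAI*, 1996.

[13] V. Boone and B. Gaujal, "Identification of Blackwell optimal policies for deterministic MDPs," *AISTATS*, 2023.

[14] V. Boone and A. Tuynman, "Towards Blackwell optimality: Bellman optimality is all you can get," arXiv preprint, 2025.

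[15] H. Yu and I. Heidt, "Average-reward reinforcement learning for multichain MDPs: A hierarchical decomposition approach," arXiv:2610.10326.

[16] S. Wang, J. Blanchet, and P. Glynn, "Optimal sample complexity of reinforcement learning for mixing discounted Markov decision processes," arXiv preprint, 2023.

[17] M. G. Azar, R. Munos, and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Mach. Learn.*, 2013.

[18] A. Agarwal, S. Kakade, and L. F. Yang, "Model-based reinforcement learning with a generative model is minimax optimal," *COLT*, 2020.

[19] K. H. Wray, S. Zilberstein, and A.-I. Mouaddib, "Multi-objective MDPs with conditional lexicographic reward preferences," *AAAI*, 2015.

[20] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, 2016.
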